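# Fairness and Optimality with Extra Bins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider congestion games with $n$ players, $k$ symmetric bins and nondecreasing player-specific costs, and ask how many extra bins an efficient algorithm needs in order to do as well as the best allocation in $k$ bins. For the social optimum, $\lceil \ln n\rceil+1$ extra bins suffice in polynomial time, and the problem remains $\mathcal{NP}$-hard with $\delta\ln n$ extra bins, for a constant $\delta>0$. Fairness behaves differently. Finding the minmax fair allocation is $\mathcal{NP}$-hard even with three cost values, but with *one* extra bin an allocation that is lexicographically at least as fair can be found in time $n^{O(\log n)}$. For every fixed $\varepsilon>0$, the same guarantee is possible in polynomial time with $\lceil\varepsilon\ln n\rceil$ extra bins.

**Categories and Subject Descriptors**

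F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

**Keywords**

Congestion games, Fairness, Resource augmentation

## 1. INTRODUCTION

In the congestion games of Milchtaich [13], each player uses one bin and pays a personal cost that grows with the number of players in it. Chakrabarty, Mehta, Nagarajan and Vazirani [5] studied these games for a central authority who wants either a *social optimum* or a *minmax fair* allocation. They showed that both problems are inapproximable in general. For *symmetric bins*, they computed the fair allocation when all costs are distinct, and the social optimum when the cost matrix is anti-Monge. They also reduced fairness to optimality. The complexity of both problems for arbitrary symmetric-bin instances was left open.

When the bins are identical servers or channels, the authority can respond to a hard instance by buying a few more. This suggests a question. *How many extra bins make up for the inability to compute the best allocation?* We allow no loss in the objective, and we assume nothing about the costs beyond monotonicity.

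REMARK: The bins are symmetric throughout. Fairness is compared lexicographically, as in [5], and not coordinate by coordinate.

### Our Results

- For every $r\ge1$, an allocation in $k+r$ bins that is at least as fair as every allocation in $k$ bins can be found in time $n^{O(1+(\log n)/r)}$ (Theorem 3.4).
- An allocation in $k+\lceil\ln n\rceil+1$ bins whose total cost is at most the optimum for $k$ bins can be found in polynomial time (Theorem 3.5).
- This logarithm is necessary. For a constant $\delta>0$, the same task with $k+\lfloor\delta\ln n\rfloor$ bins is $\mathcal{NP}$-hard (Theorem 4.1).
- With no extra bin, finding the fair allocation is $\mathcal{NP}$-hard, even for costs in $\{0,1,2\}$ (Theorem 4.2).

So, unless $\mathcal{NP}$ has quasi-polynomial time algorithms, the number of extra bins needed in quasi-polynomial time is exactly one for fairness and $\Theta(\log n)$ for optimality. Unless $\mathcal P=\mathcal{NP}$, the problems also differ in polynomial time: every fixed positive multiple of $\ln n$ (rounded up) suffices for fairness, but not for optimality.

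### Related Work

Blumrosen and Dobzinski [4] and Meyers and Schulz [12] studied the complexity of welfare maximization in congestion games with a given set of resources. Closer to our setting are anonymous hedonic games [2] and group activity selection [6]. For identical activities and approval preferences, Darmann et al. [6] solve the monotone case greedily. They prove the non-monotone case hard by a reduction from exact cover. Our Theorem 4.1 also encodes triples by group sizes, but it needs monotone costs and has to survive extra bins. We know of no earlier bounds on the number of extra bins in this model.

Comparison with an optimum that has fewer resources is familiar from selfish routing [15]. Our question also resembles additive approximation of bin packing, where $O(\log OPT)$ extra bins suffice [10] and a lower bound of $\Omega(\log^* OPT)$ was recently shown, assuming $\mathcal P\ne\mathcal{NP}$ [8]. For the social optimum, our upper and lower bounds match up to a constant factor.

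We borrow three standard ideas. The telescoping estimate in Section 2 is in the spirit of geometric grouping [11]. Lemma 3.2 uses Baker's shifting technique [1]. It also simplifies a family of intervals through a common point by discarding the extreme ones, as is done for unsplittable flow [3].

### Notations and Problem Statement

The input is a number $k\le n$ and an $n\times n$ *congestion matrix* $Q$ of nonnegative rationals. Player $i$ pays $Q[l,i]$ in a bin with $l$ players, and $Q[l,i]$ is nondecreasing in $l$. Bins may be left empty. We write $OPT_k$ for the least total cost of an allocation in $k$ bins.

The *cost vector* of an allocation lists the players' costs in nonincreasing order. One allocation is *at least as fair* as another if its cost vector is lexicographically no larger. A *fair allocation* is an allocation in $k$ bins with the smallest cost vector.

A *limit vector* is a vector $t\in\{1,\dots,n\}^n$. An allocation *respects* $t$ if every player $i$ faces congestion at most $t_i$. Let $K(t)$ be the least number of bins in such an allocation, and let $W(t)=\sum_i 1/t_i$ be the *weight* of $t$. Running times count arithmetic operations and comparisons.

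## 2. PACKING UNDER CONGESTION LIMITS

A greedy rule for computing $K(t)$ is given in [5]. We use a variant that runs in the opposite order.

*Greedy* reads the players in nondecreasing order of limit and remembers the *room* left in the current bin, initially $0$. If the room is positive, the next player joins the current bin and the room drops by one. Otherwise the player, say $i$, opens a new bin with room $t_i-1$.

Sort $t$ so that $t_1\le\dots\le t_n$, and put $t_y=n$ for $y>n$. A *step* takes position $y$ to position $y+t_{y+1}$. This map is increasing. Greedy uses one bin for each step needed to get from $0$ to a position that is at least $n$.

**Lemma 2.1.** *Greedy uses $K(t)$ bins.*

**Proof:** Its allocation respects $t$. Take any allocation respecting $t$, with nonempty bins of sizes $n_1\le n_2\le\cdots$, and let $y_j=n_1+\dots+n_j$. If $y_j<n$, one of the first $y_j+1$ players is outside the first $j$ bins, so $n_{j+1}\le t_{y_j+1}$. By induction, $j$ steps reach at least position $y_j$. ■

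Consider $h$ consecutive steps on any nondecreasing sequence. Let their lengths be $v_1,\dots,v_h$, and let $v_{h+1}$ be the length of the next step. Step $j$ covers $v_j$ entries, each between $v_j$ and $v_{j+1}$. Their weight is at most $1$, and at least $v_j/v_{j+1}\ge1-\ln(v_{j+1}/v_j)$. Hence

$$h-\ln(v_{h+1}/v_1)\ \le\ \text{weight covered}\ \le\ h. \tag{1}$$

Applying (1) to all steps of Greedy but the last gives

$$K(t)<W(t)+1+\ln n. \tag{2}$$

We also need a local form of (2) that does not lose the additive $1$.

**Lemma 2.2.** *Let $1\le a\le b$, and let $s\ge0$ be an integer. Suppose that $t_i,t'_i\in[a,b]$ whenever $t_i\ne t'_i$. If $W(t')+2\ln(b/a)\le W(t)+s$, then $K(t')\le K(t)+s$.*

**Proof:** Assume $t\neq t'$. By shrinking $[a,b]$ we may assume that $a$ and $b$ are integers with $b\le n$. Sort both vectors. Their entries in $[a,b]$ occupy the same positions $P+1,\dots,P'$, and they agree elsewhere.

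The two runs of Greedy coincide until they first reach a position $p\ge P$, and $p-P<a$. If $p\ge P'$, they coincide throughout. Otherwise, let the run on $t$ first reach a position $p'\ge P'$ after $j$ further steps.

Obtain $u$ and $u'$ from $t$ and $t'$ by changing all entries after position $P'$ to $b$. The $j$ steps above are also steps on $u$, so $\sum_{p<y\le p'}1/u_y\le j$ by (1). Moreover,
$$\sum_{P<y\le p'}\Big(\frac1{u'_y}-\frac1{u_y}\Big)=W(t')-W(t),$$
and the terms with $y\le p$ add up to at least $-a(1/a-1/b)\ge-\ln(b/a)$. Therefore
$$\sum_{p<y\le p'}\frac1{u'_y}\ \le\ j+W(t')-W(t)+\ln(b/a)\ \le\ j+s-\ln(b/a).$$

By (1), $j+s$ steps on $u'$ from $p$ cover at least this weight, so they reach at least $p'$. Since $t'\ge u'$, so do $j+s$ steps on $t'$. After position $P'$ the vectors $t$ and $t'$ agree. As the step map is increasing, the run on $t'$ finishes at most $s$ steps later than the run on $t$. ■

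## 3. ALGORITHMS WITH EXTRA BINS

### 3.1 Fair Allocations

We first reduce fairness to choosing a large set of intervals. We then show that the extra bins gain more intervals than are lost by imposing a simple structure on the set. Sets with this structure can be searched by dynamic programming.

**Reduction to intervals.** For an entry $v$ of $Q$, define the limit vector
$$t_i(v)=\max\{l: Q[l,i]\le\max(v,Q[1,i])\}.$$
Let $v$ be the smallest entry with $K(t(v))\le k$. It exists because the largest entry qualifies. If $v$ is the smallest entry of $Q$, Greedy gives every player his least possible cost, and we are done. Otherwise let $v^-$ be the next smaller entry, and put $d=t(v)$ and $c=t(v^-)$. Then $c\le d$ and $K(d)\le k<K(c)$.

In an allocation respecting $d$, the costs above $v$ are exactly the unavoidable costs $Q[1,i]>v$. In an allocation violating $d$, at least as many players reach each threshold above $v$, and strictly more reach some such threshold. So a fair allocation respects $d$.

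Let $X=\{i:c_i<d_i\}$. A player $i\in X$ pays less than $v$ at congestion at most $c_i$, and exactly $v$ at congestion in $(c_i,d_i]$. A player $i\notin X$ whose limit is respected pays $v$ if and only if $Q[1,i]=v$.

For $S\subseteq X$, let $t^S$ equal $c$ on $S$ and $d$ elsewhere, and write $K(S)=K(t^S)$. We call the players of $S$ *served* and those of $X\setminus S$ *unserved*. Let
$$g=\max\{|S|:K(S)\le k\},$$
and note that $g<|X|$. If $|S|>g$, an allocation respecting $t^S$ has the same costs above $v$ as a fair allocation, and fewer costs equal to $v$. **So it suffices to find $S$ with $|S|>g$ and $K(S)\le k+r$.**

Give player $i\in X$ the *interval* $I_i=\{c_i,\dots,d_i-1\}$ and the *weight* $\omega_i=1/c_i-1/d_i$. Serving $i$ raises $W$ by $\omega_i$. The *load* of $S$ at level $l$ is the number of served intervals containing $l$. Then
$$|\{i:t^S_i\le l\}|=|\{i:d_i\le l\}|+\mathrm{load}_S(l). \tag{3}$$
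If a change to $S$ increases no load, then by (3) no entry of the sorted limit vector decreases, and so $K(S)$ does not increase.

**What the extra bins gain.** Let $\Lambda=\lfloor\log_{1.1}n\rfloor+1$, so that $\ln n\le\Lambda/10$. We may assume $r\le\Lambda$, by ignoring any further bins.

Fix $S_0$ with $|S_0|=g$ and $K(S_0)\le k$. Let $z$ be the largest integer such that $S_0$ leaves unserved at least $z$ players of weight at most $\Lambda/z$. All weights are below $1$, so $z\ge1$. Put $\lambda=\Lambda/(2z)$. Call $i\in X$ *light* if $\omega_i\le\lambda$, and *heavy* otherwise. Since $\lambda\le\Lambda/(z+1)$, at most $z$ light players are unserved in $S_0$.

**Lemma 3.1.** *There is a set $S_1\supseteq S_0$ with $K(S_1)\le k+r$ and $|S_1|\ge g+rz/(42\Lambda)$.*

**Proof:** Take $z$ unserved players of weight at most $\Lambda/z$. Divide them into at most $2\Lambda$ classes according to the power $L$ of $1.1$ with $L\le c_i<1.1L$, and according to whether $d_i\le1.21L$.

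Let $y=\max(1,\lfloor z/(20\Lambda)\rfloor)$, so that $y\ge z/(40\Lambda)$. Split each class into as few *batches* of at most $y$ players as possible. There are at most $z/y+2\Lambda\le42\Lambda$ batches.

We claim that adding a batch to any set raises $K$ by at most one. A single player can be moved to a new bin. A larger batch has total weight at most $1/20$, and there are two cases.

- If its players have $d_i\le1.21L$, apply Lemma 2.2 to $[L,1.21L]$ with $s=1$. This is allowed because $1/20+2\ln1.21<1$.
- Otherwise each of them has weight at least $\frac1{1.1L}-\frac1{1.21L}>\frac1{13L}$. The batch then has fewer than $L$ players, and all of them can be moved to one new bin.

Now add the $r$ largest batches to $S_0$, or all batches if there are fewer than $r$. ■

**Structured sets.** Let $\prec_c$ order $X$ by increasing $c_i$. Let $\prec_d$ order $X$ by increasing $d_i$, with ties broken by decreasing $c_i$. All remaining ties are broken by index. An *inversion* consists of a served player $i$ and an unserved player $i'$ with $i\prec_c i'$ and $i'\prec_d i$. In an inversion, $I_{i'}\subseteq I_i$.

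Given integer *points* $0=x_0<x_1<\dots<x_{p+1}=n$, define the *zones* $Z_j=(x_j,x_{j+1}]$ for $0\le j\le p$, and the *groups*
$$G_j=\{i\in X: c_i\in Z_{j-1},\ d_i\in Z_j\},\qquad 1\le j\le p.$$
Thus $G_j$ consists of the intervals that contain $x_j$ and no other point. For $0\le\alpha,\beta\le n$, let $G_j(\alpha,\beta)$ consist of

- the light players of $G_j$, except the first $\alpha$ of them in $\prec_c$ and the last $\alpha$ of them in $\prec_d$, and
- the $\beta$ heavy players of $G_j$ of least weight (all of them if there are fewer), with ties broken by index.

Let $w=\lceil127\Lambda/r\rceil$. A set $S$ is *structured* if there are points, and a set of *cuts* $J\subseteq\{1,\dots,p\}$ containing one of every $w$ consecutive indices, such that:

(i) intervals containing no point are served, and those containing two or more are unserved;

(ii) for $j\in J$, the set $S\cap G_j$ has the form $G_j(\alpha,\beta)$;

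(iii) for $j\notin J$, there is no inversion inside $G_j$.

**Lemma 3.2.** *There is a structured set $S$ with $K(S)\le k+r$ and $|S|>g$.*

**Proof:** Start with $S=S_1$. While there is an inversion $(i,i')$, serve $i'$ in place of $i$. This keeps $|S|$, and increases neither the loads nor the number of unserved light players. The sum of the $\prec_c$-ranks of the served players increases, so the process ends.

Next choose the points. Starting from $x_0=0$, put
$$x_j=\min\{d_i-1: i\text{ unserved},\ c_i>x_{j-1}\}$$
for as long as this set is nonempty, and finish with $x_{p+1}=n$. Every unserved interval contains a point. If a served interval contained both $x_{j-1}$ and $x_j$, it would form an inversion with the player who defined $x_j$. So (i) holds, and no group contains an inversion.

Fix $j$. Let $\alpha_j$ be the number of unserved light players in $G_j$, and put $a=x_{j-1}+1$ and $b=x_{j+1}$. We show that $S\cap G_j$ can be given the form in (ii), without increasing $K(S)$, while $|S|$ drops by at most
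$$\Delta_j=\alpha_j+3\ln(b/a)/\lambda.$$

*Light players.* Take $\alpha=\alpha_j$. The light intervals of $G_j$ containing a level $l$ form a prefix of the light intervals of $G_j$ in $\prec_c$ if $l\le x_j$, and a suffix in $\prec_d$ if $l>x_j$. Suppose there are $e$ of them. At least $\max(0,e-\alpha)$ were served before the change, and at most this many are served after it. So no load increases. At most $2\alpha$ light players of $G_j$ are now unserved, so $|S|$ drops by at most $\alpha$.

*Heavy players.* Suppose $G_j$ has a heavy player. Then $\ln(b/a)\ge1/a-1/b>\lambda$, and hence
$$\sigma:=\lceil2\ln(b/a)/\lambda\rceil\le3\ln(b/a)/\lambda.$$
If $h$ heavy players of $G_j$ are served, take $\beta=\max(0,h-\sigma)$. When $\beta=0$, we only remove players from $S$. When $\beta>0$, the weight drops by at least $\sigma\lambda\ge2\ln(b/a)$, and Lemma 2.2 applies with $s=0$. In both cases $K(S)$ does not increase, and $|S|$ drops by at most $\sigma$.

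Telescoping over odd and even $j$ separately gives $\sum_j\ln\frac{x_{j+1}}{x_{j-1}+1}\le2\ln n\le\Lambda/5$. Also $\sum_j\alpha_j\le z$. Therefore
$$\sum_j\Delta_j\le z+\frac{3\Lambda}{5\lambda}\le3z.$$
Let $J$ be the residue class modulo $w$ with the least sum of $\Delta_j$. The groups are disjoint, so we can change the groups with $j\in J$ one after another. The result is structured. Its size is at least $|S_1|-3z/w$, which exceeds $g$ by Lemma 3.1, since $w>126\Lambda/r$. ■

**Lemma 3.3.** *Given $z$, one can find in time $n^{O(w)}$ a set $S$ with $K(S)\le k+r$ that is at least as large as every structured set with this property.*

**Proof:** The points $x_j$ with $j\in J$ divide the levels into *blocks* of at most $w$ zones each. Describe a cut by $(x_{j-1},x_j,x_{j+1},\alpha,\beta)$. By (i) and (ii), this determines which intervals containing $x_j$ are served. The two ends, $0$ and $n$, get trivial descriptions.

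Describe a block by its two cuts and a list of its points that agrees with them. There are $n^{O(w)}$ such descriptions. Call a player *free* if he belongs to the group of a point strictly inside the block. Both possible limits of a free player lie in the block. The description fixes the limit of every other player who has a possible limit in the block.

We run Greedy on all zones of the block at once. Make a list of *tokens* for each zone. A player with a fixed limit in the block has one token, at that level. A free player $i$ has a *lower* token at level $c_i$ and an *upper* token at level $d_i$. Sort each list by level, so that lower tokens follow $\prec_c$ and upper tokens follow $\prec_d$. Each zone has a pointer into its list and its own copy of Greedy, whose initial room we guess.

A *move* advances one pointer past one token. If this is the first of a free player's two tokens to be passed, nothing else happens. Otherwise the player receives the level of the token as his limit, and is fed to that zone's copy of Greedy. The pointers tell us which case applies. A sequence of moves is *valid* if it exhausts all lists, and each zone but the last ends with the room guessed for the next zone.

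In a valid sequence, every player with a token is fed exactly once, and the runs in the zones join into one run of Greedy on the block. As a state we keep the pointers, the rooms, the number of bins opened and the number of served players fed. There are $n^{O(w)}$ states and guesses, so all outcomes of valid sequences can be found by graph search.

Every structured set is produced in this way. To see this, guess the rooms from its Greedy run, and order the moves zone by zone. Suppose the moves of the block's zones up to $Z_{j-1}$ have been ordered. Go through the served players $i\in G_j$ in the order $\prec_c$. Just before the lower token of $i$ is passed, advance the pointer of $Z_j$ past the upper token of $i$, if it is not there yet. Put the remaining moves of $Z_j$ at the end.

Now every served player of $G_j$ receives the limit $c_i$. An unserved $i'\in G_j$ could have his upper token passed first only if some served $i\in G_j$ had $i\prec_c i'$ and $i'\prec_d i$. This is excluded by (iii), so $i'$ receives the limit $d_{i'}$.

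Finally, form a graph whose nodes consist of a cut description, a room, a number of bins and a number of served players. Its arcs are the outcomes of blocks. A path from the end $0$, with all counters zero, to the end $n$ defines a set $S$ and records $K(S)$ and $|S|$. Every structured set gives such a path. We return the largest set found with $K(S)\le k+r$, or the empty set if there is none. ■

The algorithm does not know $z$, so it tries $z=1,\dots,n$ and keeps the largest set $S$. By Lemmas 3.2 and 3.3, $|S|>g$. It then runs Greedy on $t^S$. This proves

**Theorem 3.4.** *For symmetric bins and any integer $r\ge1$, an allocation in $k+r$ bins that is at least as fair as every allocation in $k$ bins can be found in time $n^{O(1+(\log n)/r)}$.*

### 3.2 Social Optimum

For the total cost we use (2) directly. Choose a limit vector $t$ that minimizes $\sum_iQ[t_i,i]$ subject to $\sum_i\lfloor n/t_i\rfloor\le nk$. This is a knapsack problem, solved by the recurrence
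$$T[i,y]=\min_l\{Q[l,i]+T[i-1,\,y-\lfloor n/l\rfloor]\}.$$
Here $T[0,y]=0$ for $y\ge0$, entries with $y<0$ are infinite, and we want $T[n,nk]$.

The congestions in a social optimum form a limit vector of weight at most $k$, since each nonempty bin contributes $1$. This vector is feasible, so $\sum_iQ[t_i,i]\le OPT_k$. By monotonicity, any allocation respecting $t$ costs at most $OPT_k$. Also $W(t)<k+1$, so $K(t)<k+2+\ln n$ by (2). We obtain

**Theorem 3.5.** *For symmetric bins, an allocation in $k+\lceil\ln n\rceil+1$ bins of total cost at most $OPT_k$ can be found in time $O(n^3k)$.*

## 4. LOWER BOUNDS: COMPUTATIONAL COMPLEXITY

### 4.1 Social Optimum

We show that Theorem 3.5 is tight up to a constant factor. The reduction places copies of one hard instance at logarithmically many scales of congestion. In the negative case, each copy wastes a constant fraction of a bin.

**Theorem 4.1.** *There is a constant $\delta>0$ such that, for symmetric bins, it is $\mathcal{NP}$-hard to distinguish $OPT_k\le n-k$ from $OPT_{k+\lfloor\delta\ln n\rfloor}>n-k$.*

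**Proof:** Petrank [14] proved the following for some constants $B$ and $0<\gamma<1$. Given a 3-dimensional matching instance with $3q$ elements and $m$ triples, each element lying in at most $B$ triples, it is $\mathcal{NP}$-hard to distinguish these cases:

- YES: there is a perfect matching.
- NO: every matching has at most $(1-\gamma)q$ triples.

We may assume that every element lies in a triple, so $q\le m\le Bq$. Replace the instance by two disjoint copies, and let $q$ and $m$ refer to the doubled instance. Number the triples so that the two copies of each have numbers $j$ and $m+1-j$. In the YES case there is now a perfect matching whose numbers add up to $q(m+1)/2$.

*The game.* Let $R=\lceil7/\gamma\rceil$, $H=\lceil\log_2m\rceil$ and $k=qH$. For each *scale* $h=1,\dots,H$, let $\Delta_h=3\cdot2^h$ and $L_h=Rm\Delta_h$. The *level* of triple $j$ at scale $h$ is $L_h+j\Delta_h$, which is at most $(1+1/R)L_h$. Scale $h$ has two kinds of players.

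- For each element $e$ there are $L_h/3$ *element players*. They *like* the scale-$h$ levels of the triples containing $e$.
- There are $\Delta_hq(m+1)/2\le qL_h/R$ *fillers*. They like all $m$ levels of scale $h$.

The number of players is $n=O(m^3)$. Let $f_i(l)$ be the least level that is at least $l$ and is liked by player $i$. Put $Q[l,i]=1-1/f_i(l)$, and put $Q[l,i]=n$ if there is no such level. These costs are nondecreasing.

Suppose an allocation has $k'$ nonempty bins, player $i$ faces congestion $l_i$, and nobody pays $n$. Since $\sum_i1/l_i=k'$, the total cost is
$$n-k'+\sum_i\Big(\frac1{l_i}-\frac1{f_i(l_i)}\Big). \tag{4}$$
The $i$th term of the sum is nonnegative. We call it the *waste* of $i$.

*The YES case.* For each scale $h$ and each triple $j$ of the matching above, fill a bin with the $L_h$ players of its three elements and $j\Delta_h$ fillers. This places all players in $k$ bins with no waste. So $OPT_k\le n-k$.

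*The NO case.* Take an allocation of cost at most $n-k$ with $k'$ nonempty bins. Nobody pays $n$, so by (4) the total waste is at most $k'-k$.

A bin has *scale $h$* and *label $j$*, where $1\le j\le m$, if its size lies in $(L_h+(j-1)\Delta_h,\ L_h+j\Delta_h]$. Each bin has at most one scale. Call a player *bad for $h$* in either of two situations.

1. He is a scale-$h$ player of an element $e$, and is not in a scale-$h$ bin whose label is a triple containing $e$. Then $l_i\le f_i(l_i)-\Delta_h$, so his waste is at least $\Delta_h/(2L_h)^2=1/(4RmL_h)$.
2. He belongs to another scale but is in a scale-$h$ bin. His scale is higher, since otherwise he would pay $n$. So $f_i(l_i)\ge2L_h$ while $l_i\le\frac32L_h$, and his waste is at least $1/(6L_h)\ge1/(4RmL_h)$.

We claim that at least $qL_h/R$ players are bad for each $h$. Suppose not. Then the scale-$h$ bins hold fewer than $(1+2/R)qL_h$ players, so the set $\mathcal C$ of their labels has $|\mathcal C|<(1+2/R)q$. An element not covered by $\mathcal C$ gives $L_h/3$ bad players, so $\mathcal C$ covers more than $3q-3q/R$ elements.

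Let $\mu$ be the size of a maximal matching in $\mathcal C$. Every other triple of $\mathcal C$ meets this matching, so $\mathcal C$ covers at most $3\mu+2(|\mathcal C|-\mu)$ elements. Hence $\mu>(1-7/R)q\ge(1-\gamma)q$, a contradiction.

The players who are bad for $h$ therefore waste at least $q/(4R^2m)\ge1/(4BR^2)$ in total. A player is bad for at most two scales, so
$$k'-k\ \ge\ \frac{H}{8BR^2}.$$
Since $\ln n=O(H)$, this exceeds $\delta\ln n$ for a suitable constant $\delta>0$. ■

**Corollary 1** Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm always finds an allocation of cost at most $OPT_k$ in $k+\lfloor\delta\ln n\rfloor$ symmetric bins. No quasi-polynomial time algorithm does so unless all of $\mathcal{NP}$ can be solved in quasi-polynomial time.

### 4.2 Fair Allocations

We now show that the extra bin in Theorem 3.4 is needed. The same result shows that the assumption of distinct costs in [5] cannot be dropped unless $\mathcal P=\mathcal{NP}$.

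**Theorem 4.2.** *Finding a fair allocation for symmetric bins is $\mathcal{NP}$-hard, even when all entries of $Q$ lie in $\{0,1,2\}$.*

**Proof:** We reduce from Length-Bounded Edge-Cut. We are given a directed graph, vertices $\sigma$ and $\tau$, and positive integers $s$ and $\ell$. Call a $\sigma$–$\tau$ path *short* if it has fewer than $\ell$ arcs. The question is whether some set of at most $s$ arcs meets all short paths. Fluschnik et al. [9] proved this $\mathcal{NP}$-hard for planar acyclic graphs with $\sigma$ and $\tau$ on the outer face.

We delete all vertices not on a $\sigma$–$\tau$ path. We may assume that at least $s$ arcs remain. We first pass to a problem about intervals, and then to a game.

*Layers.* A planar acyclic graph with one source and one sink, both on the outer face, has a planar drawing in which all arcs go strictly upward. Such a drawing can be found in polynomial time [7]. We may take the vertices $v_0,\dots,v_T$ to have increasing heights.

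For $1\le h\le T$, *layer $h$* lists from left to right the arcs crossing a horizontal line between $v_{h-1}$ and $v_h$. Concatenate the layers and number their entries $1,\dots,m$. We call these entries *sites*. A site is *initial* if it is the first occurrence of its arc.

Layer $h+1$ is obtained from layer $h$ by replacing the consecutive arcs entering $v_h$ with those leaving $v_h$. Treat each of these two runs as a single item, and number the items of both layers from left to right. This gives nondecreasing rank functions $\rho_h$ on layer $h$ and $\rho'_h$ on layer $h+1$, with the same range. Put $\rho_T=\rho'_0=0$.

A *transversal* $(j_1,\dots,j_T)$ has one site from each layer. It traces a $\sigma$–$\tau$ path exactly when $\rho_h(j_h)=\rho'_h(j_{h+1})$ for all $h<T$. The length of that path is its number of initial sites. So the instance is positive if and only if some set of at most $s$ sites meets the transversals of all short paths.

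*Intervals.* Put
$$E=sT+1,\quad M=E\ell,\quad C=(T+1)(Mm+s)+M,\quad \Theta=TC+M-sT.$$
A site $j$ in layer $h$ has capacity
$$u_j=C+E\cdot[j\text{ is initial}]+M\big(\rho_h(j)-\rho'_{h-1}(j)\big).$$
The multiset $\mathcal I$ consists of the following intervals of sites.

- There are $\Theta$ copies of each layer.
- For each $h<T$ and each value $y$ of $\rho_h$ except the largest, there are $2M$ copies of the interval formed by the sites of layer $h$ with $\rho_h>y$ and the sites of layer $h+1$ with $\rho'_h\le y$.

For integer or infinite capacities $\hat u\ge0$, let $\nu(\hat u)$ be the largest number of intervals that can be chosen so that each site $j$ lies in at most $\hat u_j$ of them. Interval matrices are totally unimodular, so linear programming duality gives
$$\nu(\hat u)=\min_{P\subseteq\{1,\dots,m\}}\Big(\sum_{j\in P}\hat u_j+|\{I\in\mathcal I:I\cap P=\emptyset\}|\Big). \tag{5}$$
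A transversal misses $2M\sum_{h<T}\max(0,\rho'_h(j_{h+1})-\rho_h(j_h))$ intervals. For $\hat u=u$, its value in (5) is therefore
$$TC+E\cdot(\text{number of initial sites})+M\sum_{h<T}|\rho_h(j_h)-\rho'_h(j_{h+1})|. \tag{6}$$

Say that $\hat u$ *upgrades* a set $U$ of sites if $\hat u_j=\infty$ on $U$ and $u_j-s\le\hat u_j\le u_j$ elsewhere.

**Claim 1.** *If $\hat u$ upgrades $U$, then $\nu(\hat u)\ge\Theta$ if and only if $U$ meets the transversal of every short path.*

If a short path avoids $U$, then (5) and (6) give $\nu(\hat u)\le TC+E(\ell-1)<\Theta$. Otherwise, consider any $P$ disjoint from $U$.

- If $P$ misses a layer, its value is at least $\Theta$.
- If $|P|>T$, its value is at least $(T+1)(C-Mm-s)=TC+M\ge\Theta$.
- In the remaining case, $P$ is a transversal that is not a short path. By (6), its value is at least $TC+M-sT=\Theta$.

This proves the claim.

*The game.* Let $L=|\mathcal I|+s+\max_ju_j$, and put $u_{m+1}=s$. For $0\le j\le m$, define
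$$a_j=L+j,\qquad A_j=a_0+\dots+a_j,\qquad D_j=A_j-u_{j+1}.$$
There are $k=m+1$ bins and $n=D_m$ players. Give the players values $d_i\in\{a_0,\dots,a_m\}$ so that exactly $D_j$ of them have $d_i\le a_j$. By the choice of $L$, each value is taken by at least $|\mathcal I|$ players.

For each interval $\{j,\dots,j'\}$ in $\mathcal I$, pick a separate player with $d_i=a_{j'}$ and set $c_i=a_{j-1}$. All other players have $c_i=d_i$. Let $Q[l,i]$ be $0$ for $l\le c_i$, be $1$ for $c_i<l\le d_i$, and be $2$ for $l>d_i$. The game has polynomial size. We use the notation $t^S$ of Section 3.1, with site $j$ corresponding to level $a_{j-1}$.

Consider bin sizes $0\le n_0\le\dots\le n_m$ with sum $n$. By matching players to places in sorted order and using (3), we see that these bins can be filled so as to respect $t^S$ exactly when
$$D_j+\mathrm{load}_S(a_j)\le\sum_{h:\,n_h\le a_j}n_h\qquad(0\le j\le m). \tag{7}$$

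Condition (7) forces $n_j\le a_j$ for all $j$. Indeed, at the first violation its right side would be at most $A_j-a_j<D_j$. So the differences $a_j-n_j$ are nonnegative and add up to $s$. Given such sizes, let $U=\{j\ge1:n_j<a_j\}$, so that $|U|\le s$. Condition (7) holds at level $a_m$. At level $a_{j-1}$ there are two cases.

- If $j\notin U$, the right side lies between $A_{j-1}-s$ and $A_{j-1}$. The condition bounds the load on site $j$ by a number between $u_j-s$ and $u_j$.
- If $j\in U$, the right side is at least $A_j-s\ge D_{j-1}+|\mathcal I|$, and the condition always holds.

So the bin sizes impose capacities that upgrade $U$. Conversely, every set $U$ of exactly $s$ sites arises from the nondecreasing sizes $n_j=a_j-[j\in U]$.

In particular, some allocation avoids cost $2$. A fair allocation therefore avoids cost $2$ and, subject to this, has the fewest players paying $1$. By Claim 1, that number is at most $|\mathcal I|-\Theta$ if and only if $s$ sites can meet the transversals of all short paths. ■

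## 5. CONCLUSIONS

We measured the difficulty of allocating players to symmetric bins by the number of extra bins that removes it. For the social optimum this number is $\Theta(\log n)$, unless $\mathcal P=\mathcal{NP}$. For fairness, one extra bin suffices in quasi-polynomial time, and the problem is $\mathcal{NP}$-hard without it. The difference arises because fairness, once an extra bin is available, reduces to counting players at a single cost value. A longer interval can then always be exchanged for one that it contains, which fails when players gain different amounts.

We do not know whether one extra bin, or any constant number, suffices for fairness in polynomial time. The best constant in front of $\ln n$ for the social optimum is also open.
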